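# Sequentially Adaptive Annealing on Concave Functions: Problem-Independent Geometric Convergence and an Exponential Advantage over Fixed Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sequentially adaptive Bayesian learning (SABL) algorithm anneals a population of particles, choosing each power from the effective sample size and each proposal variance from the particles. This paper studies a one-group variant in which every particle moves until it has accepted a prescribed number of proposals. Suppose the number of particles and the proposal scale exceed a constant multiple of the dimension. Then the error converges to zero geometrically, almost surely, for every closed concave objective that attains its maximum on a null set. Smoothness and curvature are not required, the initial particles need only be generic, and the guaranteed rate does not depend on the objective. For objectives that are smooth along rays from a maximizer, any proposal scale suffices if enough moves are made. The rate per cycle is inverse polynomial. The bound on the average number of evaluations per cycle is a constant, but is not polynomial in the dimension.

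Adaptation is essential. Every design with preassigned nondecreasing powers, preassigned Metropolis steps and multinomial resampling has error at least $n^{-16}$ after $n$ evaluations, with high probability, on some concave Lipschitz function of two variables. On smooth strongly concave functions, replaying the design chosen by the adaptive algorithm almost surely misses the maximizer.

## 1 Introduction

Durham and Geweke (2015) propose SABL as an optimizer that needs no problem-specific tuning. They report that it solves test problems to machine precision, and they attribute its advantage over the annealing algorithm of Zhou and Chen (2013) to feedback from the particles. Their analysis shows that the power grows geometrically at a nondegenerate mode, provided the particles continue to represent the Boltzmann distribution.

With finitely many particles that proviso eventually fails. Sooner or later the population becomes too narrow in some direction. The proposals inherit the defect, and the power can only rise. Whether the algorithm repairs such errors or compounds them decides whether it converges at all.

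This paper shows that it repairs them on concave problems, for a variant with one group of particles and mutation that counts accepted moves. Neither the variance matrix nor the power is bounded, regularized or reset. With a large enough population and proposal scale, a single geometric rate is valid for all concave objectives satisfying a minimal condition, including those with kinks, constraints and singular Hessians. The paper also shows that annealing with preassigned powers and proposals has only a polynomial worst-case rate on the same class. Feedback therefore yields an exponential improvement.

Limit theory for adaptive sequential Monte Carlo fixes the number of cycles and lets the population grow (Beskos et al., 2016). Nonasymptotic bounds rest on mixing assumptions for the kernels (Giraud and Del Moral, 2017; Le Fay et al., 2026). Kalai and Vempala (2006) combine annealing with estimated variance matrices to solve convex programs in polynomial time. Their dependence on dimension is much better than the one obtained here, but they use a preassigned schedule and a finite horizon, and keep every sample close to equilibrium.

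The closest results over an infinite horizon concern evolution strategies. Akimoto et al. (2022) prove geometric convergence when the condition number of the variance matrix is bounded by assumption. Glasmachers and Krause (2022) obtain a problem-independent rate on quadratics, using explicit curvature estimates. Gissler (2024) proves geometric convergence of covariance matrix adaptation on ellipsoidal functions, and Gissler (2026) treats local minima by coupling with quadratic models. These arguments use bounded conditioning or quadratic structure. The main argument here uses concavity alone.

Section 2 states the problem and the algorithm. Section 3 gives the convergence results, and Section 4 compares the algorithm with fixed designs. Section 5 contains the proofs.

## 2 The SABL algorithm for optimization

### 2.1 The optimization problem

The objective is $h:\mathbb R^k\to[-\infty,\infty)$, and $X=\{h>-\infty\}$ is the feasible set. Let $x^*$ be a maximizer and write $f=h(x^*)-h$ for the error.

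**Condition 1** *Concavity. The function $h$ is concave and upper semicontinuous, $X$ has nonempty interior, and the set of maximizers is nonempty and has Lebesgue measure zero.*

**Condition 2** *Smoothness along rays. For some $\Lambda\ge1$, all $x\in X$ and all $u\in[0,1]$,*
$$f\big(x+u(x-x^*)\big)+f\big(x-u(x-x^*)\big)-2f(x)\le\Lambda u^2f(x).$$

Condition 2 holds when $f$ is positively homogeneous about $x^*$, for example any norm of $x-x^*$. It also holds for concave polynomials on $\mathbb R^k$, with $\Lambda$ depending only on the degree. Indeed $t\mapsto f(x^*+t(x-x^*))$ is then a polynomial bounded by $f(x)$ on $[0,1]$, which bounds its second derivative on $[0,2]$. The unconstrained Powell function from the test set of Durham and Geweke (2015) is an example. Both conditions follow from the next one.

**Condition 3** *Regularity. The function $h$ is twice continuously differentiable on $\mathbb R^k$, and $-\nabla^2h$ lies between two fixed positive definite matrices.*

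### 2.2 The correction, selection and mutation phases

The settings are the number of particles $N$, a relative effective sample size $\eta\in(0,1)$, a proposal scale $s>0$ and an integer $\nu\ge1$. The initial power is $r_0=0$. The initial particles $x_1^{(0)},\dots,x_N^{(0)}\in X$ have distinct values of $h$, and no $k+1$ of them lie on a hyperplane. Cycle $\ell\ge1$ has three phases.

- **Correction (C).** Find $\Delta_\ell>0$ such that the normalized weights $w_i\propto\exp[\Delta_\ell h(x_i^{(\ell-1)})]$ satisfy $N\sum_iw_i^2=1/\eta$. Set $r_\ell=r_{\ell-1}+\Delta_\ell$.
- **Selection (S).** Resample, making $N_i$ copies of particle $i$. Call the resulting particles $y_1^{(\ell)},\dots,y_N^{(\ell)}$, and let $V_\ell$ be their variance matrix, with divisor $N$.
- **Mutation (M).** Independently from each $y_i^{(\ell)}$, run the Metropolis random walk with target $\exp(r_\ell h)$ and Gaussian increments of variance $sV_\ell$ until $\nu$ proposals have been accepted. Call the end point $x_i^{(\ell)}$.

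Selection must satisfy
$$\mathrm EN_i\le2Nw_i,\qquad \sum_iN_i^2\le5N/\eta. \tag{1}$$
Stratified and systematic resampling always do, because $N_i\le Nw_i+2$. Multinomial and residual resampling have $\mathrm E\sum_iN_i^2\le2N/\eta$, so they satisfy (1) if a draw violating the second inequality is repeated. One of these four schemes is used throughout.

By (1) at least $\eta N/5$ distinct particles survive selection. After mutation the particles have a joint density, and the level sets of $f$ are null. Hence if $\eta N>5k$, almost surely every $V_\ell$ is nonsingular and every C phase has a unique solution.

Apart from (1), this differs from the original algorithm in having one group, a fixed scale, and an M phase that ends on a count of acceptances. Counting acceptances goes back to Kirkpatrick et al. (1983). The accepted points form the jump chain of the Metropolis algorithm (Rosenthal et al., 2021), which does not preserve the Boltzmann distribution. The results below therefore concern optimization and not posterior simulation.

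## 3 Convergence with a fixed number of particles

### 3.1 Rates of convergence

Let $e_\ell=\max_if(x_i^{(\ell)})$ be the error of the worst particle, and let $n_\ell$ be the number of evaluations of $h$ through cycle $\ell$.

**Proposition 1** *Problem-independent geometric convergence. There is $C_0$, depending only on $\eta$, with the following property. Let $N\ge C_0k$, and suppose that either*

*(a) Condition 1 holds and $s\ge C_0k$ (in this case put $\Lambda=1$); or*

*(b) Conditions 1 and 2 hold and $s\nu\ge C_0k$.*

*Then there are $\gamma>0$ and $\Gamma<\infty$, depending only on $k,N,\eta,s,\nu,\Lambda$, such that from every initial population, almost surely,*
$$\liminf_{\ell\to\infty}\frac{\log r_\ell}{\ell}\ge\gamma,\qquad \limsup_{\ell\to\infty}\frac{\log e_\ell}{\ell}\le-\gamma,\qquad \limsup_{\ell\to\infty}\frac{n_\ell}{\ell}\le\Gamma .$$
*For fixed $\eta$, $1/\gamma$ is bounded by a polynomial in $N$, $\nu$ and $\Lambda$.*

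*Suppose further that $X$ is bounded and the initial particles are independent and uniform on $X$. Then for each $\ell\ge1$, with probability at least $0.9$,*
$$e_\ell\le\gamma^{-1}e^{-\gamma\ell}e_0\quad\text{and}\quad n_\ell\le\Gamma\ell .$$

**Proof.** See Section 5.3. ■

The proof measures collapse by the distance from the particles to $x^*$, in the metric of their own variance matrix. Concavity implies that the acceptance rule never penalizes shifting a proposal toward $x^*$. An accepted move is therefore spread out along the ray from $x^*$, however thin the upper contour sets may be. In case (a) one move supplies enough spread to reduce the distance. In case (b) the spreads of successive moves accumulate.

The constant $C_0$ is large, so the proposition does not certify the software defaults. The bound on $\Gamma$ grows faster than exponentially in $k$. Whether case (b) holds without Condition 2 is left open. The obstacle is that a kink crossing the rays can keep the spreads from accumulating.

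### 3.2 The limiting rate and the Hessian

For regular objectives the rate is the same in every problem, and the particles recover the Hessian $H=\nabla^2h(x^*)$ up to a problem-independent factor.

**Proposition 2** *Exact rate. Let Condition 3 hold, $N\ge C_0k$ and $s\nu\ge C_0k$. There are $\gamma^*,c^*\in(0,\infty)$, depending only on $k$ and the settings of the algorithm, such that almost surely*
$$\frac{\log r_\ell}{\ell}\to\gamma^*,\qquad\frac{\log e_\ell}{\ell}\to-\gamma^*,\qquad\frac1L\sum_{\ell=1}^Lr_\ell V_\ell\to-c^*H^{-1}.$$

**Proof.** See Section 5.4. ■

These are counterparts, for fixed $N$, of Propositions 4 and 5 of Durham and Geweke (2015).

## 4 The role of adaptation

### 4.1 Fixed designs

A *fixed design* specifies in advance the law of the initial particles and a nondecreasing sequence of powers starting at zero. For each cycle it also specifies the population size, a positive number of Metropolis steps for each particle, and the variance matrix of every Gaussian increment. It uses the usual weights and multinomial resampling. The design may be tailored to the budget of evaluations, and its population may grow.

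**Proposition 3** *Polynomial lower bound. Let $X$ be the closed disc of radius 2 about the origin of $\mathbb R^2$. For every fixed design on $X$ that uses at most $n$ evaluations there is an objective, 1-Lipschitz on $X$ and satisfying Condition 1, such that with probability at least $1-C/n$ every point evaluated has error at least $n^{-16}$. Here $C$ is an absolute constant.*

**Proof.** See Section 5.5. ■

By Proposition 1(a), a single choice of settings attains error at most $C'e^{-n/C'}$ within $n$ evaluations, with probability at least $0.9$, on every objective in this class.

### 4.2 The two-pass algorithm

Durham and Geweke (2015) recommend a second pass that freezes the design produced by the first, and report that the two passes behave alike. In optimization they do not behave alike in the long run, even though this design has been fitted to the objective.

Let the second pass use fresh random numbers, any resampling scheme, and the powers $r_\ell$ and variances $sV_\ell$ of the first pass. Each particle takes as many Metropolis steps as its counterpart in the first pass.

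**Proposition 4** *Failure of the second pass. Under the hypotheses of Proposition 2, the particles $\tilde x_i^{(\ell)}$ of the second pass satisfy*
$$\liminf_{\ell\to\infty}\min_i|\tilde x_i^{(\ell)}-x^*|>0\quad\text{almost surely.}$$

**Proof.** See Section 5.6. ■

## 5 Proofs of propositions

In Sections 5.1–5.3, $C$ denotes a constant depending at most on $\eta$, and $K$ denotes a constant at most $C(N\nu\Lambda)^C$. Both may change from line to line. Write $c=\log(1/\eta)$ and $t_+=\max(t,0)$.

### 5.1 Accepted moves

In this section coordinates are chosen so that proposal increments are standard normal, and $F=rf$ with $r>0$. For $x\in X$ put
$$d(y)=F(y)-F(x),\qquad q_x(y)=\exp\{-|y-x|^2/2-d(y)_+\}.$$
The next accepted point has the law $Q_x$ with density proportional to $q_x$.

Call a Borel set $B$ *$\varepsilon$-thin about $z$* if $\{t:z+e^t\omega\in B\}$ has Lebesgue measure at most $\varepsilon$ for every unit vector $\omega$. Two examples are needed.

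- If $\varphi$ is linear and $\varepsilon\le1/2$, the slab $\{y:|\varphi(y-z)-1|\le\varepsilon\}$ is $3\varepsilon$-thin about $z$.
- If $G$ is convex, $G(z)=0$ and $0<v\le v'$, the band $\{v\le G\le v'\}$ is $\log(v'/v)$-thin about $z$. This follows from $G(z+\lambda(y-z))\ge\lambda G(y)$ for $\lambda\ge1$.

**Lemma 1** *Let $Y\sim Q_x$.*

*(a) $|Y-x|$ is stochastically dominated by the length of a standard normal vector.*

*(b) $\mathrm E\exp\{d(Y)_+/2\}\le2^k$. In particular $\mathrm E\,d(Y)_+\le2k$.*

*(c) Suppose $F(z)\le F(x)+1$. Write $Y=z+e^T\omega$ with $|\omega|=1$, and let $p(\cdot\mid\omega)$ be the conditional density of $T$. Then*
$$\mathrm E\,p(T\mid\omega)\le\mu:=23\sqrt k\,\big(|x-z|+\sqrt k\big),$$
*and $Q_x(B)\le2(\varepsilon\mu)^{1/2}$ for every $B$ that is $\varepsilon$-thin about $z$.*

**Proof.** (a) The function $d_+$ is convex, nonnegative and zero at $x$. It is therefore nondecreasing along each ray from $x$, and on each ray the Gaussian radial density is multiplied by a nonincreasing factor.

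(b) Convexity gives $q_x(y)\exp\{d(y)_+/2\}\le q_x((x+y)/2)$. Integrate over $y$.

(c) We have $p(t\mid\omega)\propto e^{kt}q_x(y)$, where $y=z+e^t\omega$. Put $J(y)=k+|y-z|(1+|y-x|)$. For $0\le u\le1/J(y)$ let $y'=z+e^{t-u}\omega$. Then $|y'-y|\le u|y-z|\le1$, so
$$ku+\tfrac12\big(|y'-x|^2-|y-x|^2\big)\le uJ(y)\le1 .$$
Also $F(y')\le\max\{F(y),F(z)\}$, so $d(y')_+\le d(y)_++1$. Hence $p(t-u\mid\omega)\ge e^{-2}p(t\mid\omega)$. Integrating over $u$ gives $p(t\mid\omega)\le e^2J(y)$.

By (a), $\mathrm EJ(Y)\le3\sqrt k(|x-z|+\sqrt k)$, which proves the first claim. For any $v>0$, splitting according to whether $p(T\mid\omega)>v$ gives $Q_x(B)\le\mu/v+v\varepsilon$. Minimize over $v$. ■

For the next lemma place $z$ at the origin, and suppose that $F(0)\le1$ and
$$F((1+u)y)+F((1-u)y)-2F(y)\le\Lambda u^2(F(y)+1)\qquad(y\in X,\ 0\le u\le1). \tag{2}$$
Condition 2 implies (2) about $z=x^*$. Taking $u=1$ shows that $X$ is then a cone.

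**Lemma 2** *Assume (2). Let $L\ge1$, $|\log\lambda|\le t$ and $t\max(1,|x|,|\lambda x|)\le L$. If $Y\sim Q_x$, the total variation distance between the law of $\lambda Y$ and $Q_{\lambda x}$ is at most $Ck\Lambda Lt^{1/32}$.*

**Proof.** Put $\tau=t^{1/32}$. We may assume that $k\Lambda L\tau$ is smaller than a suitable absolute constant. Let $\tilde d(y)=F(\lambda y)-F(\lambda x)$ and $\tilde q(y)=q_{\lambda x}(\lambda y)$.

It suffices to show that $\tilde q\ge(1-\varepsilon)q_x$ on a set of $Q_x$-probability at least $1-\varepsilon$, with $\varepsilon=Ck\tau$. The hypotheses are symmetric under $(x,\lambda)\mapsto(\lambda x,1/\lambda)$. So the ratio of the integrals of $\tilde q$ and $q_x$ then lies between $(1-\varepsilon)^2$ and its reciprocal, and the distance is at most $4\varepsilon$.

Let $A=F(x)+1$. Let $z_0$ minimize $F$ on the closed unit ball about $x$, and put $D=1+F(x)-F(z_0)\ge1$. With $\beta=\max(1,|x|)$, that ball contains $(1-1/\beta)x$. Convexity gives $D-1\ge(F(x)-1)/\beta$, and hence
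$$tA\le2t\beta D\le2LD. \tag{3}$$

Put $R=\tau^{-4}$ and $S=\{y:|y-x|\le R,\ d(y)\le R\}$. By Lemma 1, $Q_x(S)\ge1-3k\tau^4$. By convexity $d\ge-RD$ on the ball of radius $R$ about $x$. On $S$ we therefore have $|d(y)|\le RD$, and also $F(y)+1\le2RA$.

Let $g(y)$ be a subgradient at zero of $u\mapsto F((1+u)y)$. By (2),
$$0\le F((1+u)y)-F(y)-ug(y)\le\Lambda u^2(F(y)+1)\qquad(|u|\le1). \tag{4}$$
Fix $y\in S$ and $|u|\le1/2$. The midpoint $\bar y=(x+y)/2$ is the convex combination of $x/(1+u)$ and $y/(1-u)$ with weights $(1+u)/2$ and $(1-u)/2$. Convexity and (4) give
$$2F(\bar y)\le F(x)+F(y)-ud(y)+u[g(y)-g(x)]+6\Lambda u^2RA .$$
Now $F(x)+F(y)-2F(\bar y)=d(y)-2d(\bar y)\le3RD$. Taking $u=\pm\sqrt t$ and using (3) yields
$$\sqrt t\,|g(y)-g(x)|\le16\Lambda LRD .$$
Since $|\lambda-1|\le2t$, another application of (4) and (3) gives, on $S$,
$$\tilde d(y)-d(y)\le2t|g(y)-g(x)|+8\Lambda t^2RA\le48\Lambda LR\sqrt t\,D\le\tau^8D. \tag{5}$$

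If $D\le\tau^{-4}$, then $\tilde d_+\le d_++\tau^4$ on $S$.

Suppose instead that $D>\tau^{-4}$. Lemma 1(b) gives $Q_x(d>\tau^2D)\le2k\tau^2$. The set $\{|d|\le\tau^2D\}$ is a band for $F-F(z_0)$ and is $8\tau^2$-thin about $z_0$. By Lemma 1(c) its probability is at most $C\sqrt k\,\tau$. On the rest of $S$ we have $d<-\tau^2D$, so $\tilde d_+=0$ by (5).

In both cases $\tilde d_+\le d_++\tau^4$ on a subset of $S$ of probability at least $1-Ck\tau$. On $S$ the Gaussian exponents of $\tilde q$ and $q_x$ differ by at most $2tR^2\le\tau^4$. This proves the required inequality. ■

The next proof uses a result of Rogozin and Ball, as stated in Rudelson and Vershynin (2015, Theorem 1.2). If $n$ independent real random variables have densities bounded by $v$, then their sum has density bounded by $v\sqrt{2/n}$.

**Lemma 3** *Let $F(z)\le1$ and $R=|x-z|$. Let $X_\nu$ be the $\nu$th accepted point starting from $x$. For every $\varepsilon>0$ and every $B$ that is $\varepsilon$-thin about $z$,*
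$$\mathrm P(X_\nu\in B)\le(\varepsilon b)^{1/4}, \tag{6}$$
*with $b=CR\sqrt k+K$. If (2) holds about $z$, one may take $b=CR\sqrt{k/\nu}+K$.*

**Proof.** Apply Lemma 1(c) to the last move. Lemma 1(a) and Jensen's inequality then give
$$\mathrm P(X_\nu\in B)\le C\big[\varepsilon\sqrt k\,(R+\nu\sqrt k)\big]^{1/2}. \tag{7}$$
This proves the first claim, and the second when $R\le K$.

Now assume (2), with $z=0$ and $R\ge K$. Define a comparison chain $\tilde X_j$ starting at $x$. From $y$ it moves to $\lambda Y$, where $\lambda=|y|/R$ and $Y\sim Q_{y/\lambda}$.

Put $L=\nu^2\sqrt k$. By Lemma 1(a), the true chain stays within distance $L$ of $x$ with probability at least $1-1/\nu$. At such points Lemma 2 applies with $t=2L/R$ and with $3L$ in place of $L$. For $K$ large enough, the two transition laws there differ by at most $\nu^{-2}$. The chains can thus be coupled to agree with probability at least $1-2/\nu$.

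Let $\omega_j=\tilde X_j/|\tilde X_j|$ and $t_j=\log(|\tilde X_j|/|\tilde X_{j-1}|)$. Given the past, the law of $(\omega_j,t_j)$ depends only on $\omega_{j-1}$. Given all the directions, the $t_j$ are therefore independent, with densities $p_j$ determined by $(\omega_{j-1},\omega_j)$. By Lemma 1(c), the expectation of $p_j(t_j)$ given the past is at most $v/4$, where $v=184\sqrt k\,R$.

Call step $j$ *good* if
$$p_j(t_j)\le v\qquad\text{and}\qquad \mathrm P\big(p_j(t_j)\le v\mid\omega_{j-1},\omega_j\big)\ge1/2 .$$
By Markov's inequality these requirements fail with probabilities at most $1/4$ and $1/2$, given the past. So at least $\nu/8$ steps are good, except with probability $e^{-\nu/32}$.

Condition on the directions and on which steps are good. The $t_j$ remain independent, and the good ones have densities at most $2v$. The Rogozin–Ball inequality gives
$$\mathrm P(X_\nu\in B)\le C\theta+C/\nu,\qquad\theta=\varepsilon R\sqrt{k/\nu}.$$
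By (7) the same probability is at most $C(\theta\sqrt\nu)^{1/2}$. The smaller of two numbers is at most their geometric mean, so the probability is at most $C\theta+C\theta^{1/4}$. This implies (6). ■

### 5.2 Selection and the drift inequality

Let $m=\lceil\eta N/20\rceil$, and take $C_0$ large enough that $m\ge128k$. Write $\|y\|_V=(y'V^{-1}y)^{1/2}$.

Let $Z(r)$ be a polytope with at most $2k$ vertices that contains $x^*$, decreases with $r$, and satisfies $rf\le1$ on $Z(r)$. In case (b), require (2) about each of its points. For Proposition 1 simply take $Z(r)=\{x^*\}$. Define
$$a_\ell=1+\max_{z\in Z(r_\ell)}\max_i\|y_i^{(\ell)}-z\|_{V_\ell},\qquad M_\ell=\max_if(y_i^{(\ell)}),\qquad W_\ell=r_\ell M_\ell,\qquad\hat W_\ell=r_\ell e_\ell .$$

The relative effective sample size is at least $\min_iw_i/\max_iw_i$. Hence $\Delta_{\ell+1}\ge c/e_\ell$, that is,
$$r_1\ge c/e_0,\qquad r_{\ell+1}\ge r_\ell\,(1+c/\hat W_\ell)\quad(\ell\ge1). \tag{8}$$

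**Lemma 4** *Let $Z=Z(r)$. Let $x_1,\dots,x_N$ be independent with densities on $X$, each satisfying (6) about every point of $Z$ with the same $b\ge1$. Apply a C phase and an S phase, obtaining $\Delta$, particles $y_i$, variance matrix $V$, and $M=\max_if(y_i)$. Put $\tilde a=1+\max_{z\in Z}\max_i\|y_i-z\|_V$. Then in $L^p$, for $1\le p\le8k$,*
$$\|\tilde a\|_p+\|\Delta M\|_p\le Cb+K .$$

**Proof.** The first step is a sample compression argument in the style of Littlestone and Warmuth (1986). Fix $z\in Z$ and suppose some slab $\{|\varphi(\cdot-z)-1|\le\varepsilon\}$ contains $m$ of the points. The linear functionals $\varphi$ that work for these $m$ points form a nonempty polytope. A vertex of that polytope is determined by $k$ of the points and $k$ signs, and the other $m-k$ points are independent of these. For $3\varepsilon b\le1$, the probability that such a slab exists is therefore at most
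$$\binom Nm\binom mk2^k(3\varepsilon b)^{(m-k)/4}\le(C\varepsilon b)^{m/8}. \tag{9}$$
The same bound holds for the probability that $m$ of the values $f(x_i)$ lie in some interval $[v,(1+\varepsilon)v]$ with $v>0$. To see this, condition on the smallest of the $m$ values and use the thinness of bands about $x^*$.

Let $\bar y$ be the mean of the $y_i$ and put $\sigma=\|\bar y-z\|_V$. Over the $y_i$, the function $(\bar y-z)'V^{-1}(y-z)/\sigma^2$ has mean 1 and variance $\sigma^{-2}$. By Chebyshev's inequality it is within $2/\sigma$ of 1 for at least $N/2$ of them. By (1) and the Cauchy–Schwarz inequality, these are copies of at least $m$ distinct $x_i$. Thus (9) gives $\mathrm P(\sigma>u)\le(Cb/u)^{m/8}$.

A union bound over the vertices of $Z$ changes only $C$. Since $p\le m/16$ and $\|y_i-\bar y\|_V\le\sqrt N$, we obtain $\|\tilde a\|_p\le Cb+K$.

Next, the numbers $Nw_i$ have mean 1 and mean square $1/\eta$. Those below $1/4$ carry total weight at most $1/4$, and so do those above $4/\eta$. At least $\eta N/8$ of them, and hence at least $m$, therefore lie in $[1/4,4/\eta]$. The corresponding values of $f$ differ by at most $\log(16/\eta)/\Delta$. With $f_{\min}=\min_if(x_i)$, the second form of (9) gives
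$$\mathrm P(\Delta f_{\min}>u)\le(Cb/u)^{m/8}.$$
Finally $w_i\le\exp\{-\Delta(f(x_i)-f_{\min})\}$, so (1) gives $\mathrm P(\Delta(M-f_{\min})>u)\le2N^2e^{-u}$. Together these bound $\|\Delta M\|_p$. ■

Let $\mathcal F_\ell$ be the history through the S phase of cycle $\ell$. In the rest of this section expectations and norms are conditional on $\mathcal F_\ell$. The index $\ell$ is omitted, and a prime denotes cycle $\ell+1$.

In the coordinates of Section 5.1, each particle starts within distance $a/\sqrt s$ of every point of $Z(r)$. In either case of Proposition 1, Lemma 3 therefore gives (6) with $b=Ca/\sqrt{C_0}+K$. We have $a'\le\tilde a$ because $Z(r')\subseteq Z(r)$. Choose $C_0$ so large that Lemma 4 yields
$$\|a'\|_p\le\|\tilde a\|_p\le a/4+K,\qquad\|\Delta'M'\|_p\le Ka\qquad(1\le p\le8k). \tag{10}$$
This choice depends only on $\eta$.

Let $U$ be the sum of the increases of $rf$ over all $N\nu$ accepted moves of the cycle. Then $\hat W\le W+U$, and $\|U\|_p\le K$ by Lemma 1(b).

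Put $\varepsilon=1/(48N^4b)$, and let $\mathcal E$ be the event that no particle ends the M phase with error in $[(1-\varepsilon)M,(1+\varepsilon)M]$. By (6), $\mathrm P(\mathcal E)\ge1/2$. On $\mathcal E$, either $\hat W\le(1-\varepsilon)W$ or $U>\varepsilon W$. So in all cases $\hat W\le(1-\varepsilon1_{\mathcal E})W+2U$. Since $W'\le\hat W+\Delta'M'$, we have
$$W'\le\xi W+\zeta,\qquad0\le\xi\le1,\qquad\mathrm E\xi\le1-\frac1{Ka},\qquad\|\zeta\|_p\le Ka, \tag{11}$$
where $\xi=1-\varepsilon1_{\mathcal E}$ and $\zeta=2U+\Delta'M'$.

The contraction in (11) weakens as $a$ grows, but the contraction in (10) then takes over. A weight of the kind used by Hairer and Mattingly (2011) combines the two.

**Lemma 5** *For each integer $1\le p\le4k$ there are $\delta\in(0,1)$ and $D\ge1$, depending only on $p,N,\eta,\nu,\Lambda$, such that $\Phi_p=W^p(1+\delta a^p)+4Da^{2p}$ satisfies*
$$\mathrm E\Phi_p'\le(1-\delta/16)\Phi_p+4DK^{2p}. \tag{12}$$
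*For $p=1$, both $1/\delta$ and $D$ are at most $C(N\nu\Lambda)^C$.*

**Proof.** Fix $K\ge2$ so that (11) holds and, by (10), $\mathrm E(a')^j\le a^j/2+K^j$ for $1\le j\le8k$. Put $\delta=1/(8K^{p+2})$ and $\psi(a)=1+\delta a^p$. Then
$$\mathrm E[\xi^p\psi(a')]\le\psi(a)-\Big[\frac1{Ka}+\frac{\delta a^p}2-\delta K^p\Big].$$
If $a^p\ge4K^p$, the bracket is at least $\delta a^p/4$, and $\psi(a)\le2a^p$. Otherwise the bracket is at least $1/(8K^2)\ge\delta$, and $\psi(a)\le2$. In both cases
$$\mathrm E[\xi^p\psi(a')]\le(1-\delta/8)\psi(a).$$

Choose $D_1\ge1$ such that $(u+v)^p\le(1+\delta/16)u^p+D_1v^p$ for $u,v\ge0$, with $D_1=1$ when $p=1$. The Cauchy–Schwarz inequality gives $\mathrm E[\zeta^p\psi(a')]\le3K^{2p}a^{2p}$. With $D=3D_1K^{2p}$,
$$\mathrm E[(W')^p\psi(a')]\le(1-\delta/16)W^p\psi(a)+Da^{2p}.$$
Adding $4D\,\mathrm E(a')^{2p}\le2Da^{2p}+4DK^{2p}$ gives (12). ■

### 5.3 Proof of Proposition 1

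Condition on $\mathcal F_1$, and let $p\le2k$. Since $\Phi_p^2$ is at most a constant times $\Phi_{2p}$, (12) bounds the second moments of $\Phi_{p,\ell}$ uniformly in $\ell$. Sum (12) over $\ell$ and apply the strong law for martingales with bounded second moments. Almost surely,
$$\limsup_{L\to\infty}\frac1L\sum_{\ell\le L}\Phi_{p,\ell}\le64DK^{2p}/\delta. \tag{13}$$
The same strong law has a further consequence. Suppose $Y_\ell\ge0$ is $\mathcal F_{\ell+1}$-measurable and $\mathrm E(Y_\ell^2\mid\mathcal F_\ell)\le\lambda^2\Phi_{p,\ell}^2$. Then the time averages of $Y_\ell$ satisfy (13) with the bound multiplied by $\lambda$.

Apply this with $p=1$ to $\hat W_\ell\le W_\ell+U_\ell$. It gives $\limsup L^{-1}\sum_{\ell\le L}\hat W_\ell\le K$. The function $w\mapsto\log(1+c/w)$ is convex and decreasing, so (8) and Jensen's inequality give
$$\liminf_{\ell\to\infty}\ell^{-1}\log r_\ell\ge\log(1+c/K).$$
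Also $\hat W_\ell=O(\ell)$ and $e_\ell=\hat W_\ell/r_\ell$. This proves the first two assertions.

To count evaluations, let $P$ be the convex hull of the $y_i^{(\ell)}$. Consider any affine function with mean 0 and variance 1 over these points, and let its range on them be $[-v_-,v_+]$. Then $v_-v_+\ge1$ and $v_-\le\sqrt N$, so $v_+\ge N^{-1/2}$. Hence, in the coordinates of Section 5.1, $P$ contains a ball of radius $(sN)^{-1/2}$. Moreover $F\le W_\ell$ on $P$.

Suppose a particle is at $x$ after travelling a distance $\sigma$ in this M phase. Put $\theta=(1+W_\ell+2\sqrt{N/s}+\sigma)^{-1}$. The set $x+\theta(P-x)$ lies within unit distance of $x$, and $F\le F(x)+1$ on it. The acceptance probability at $x$ is therefore at least a constant, depending on $k,N,s$, times $\theta^k$.

The wait for an acceptance is geometric, and Lemma 1(a) bounds all moments of $\sigma$. So the number $T_\ell$ of proposals in cycle $\ell$ satisfies
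$$\mathrm E(T_\ell^2\mid\mathcal F_\ell)\le\Gamma_1(1+W_\ell)^{2k}, \tag{14}$$
with $\Gamma_1$ depending only on $k,N,s,\nu$. The consequence of (13) with $p=k$ gives the third assertion.

Finally suppose the initial particles are uniform on a bounded $X$. In polar coordinates about $x^*$, an $\varepsilon$-thin set has probability at most $k\varepsilon$. Thus Lemma 4 applies to the initial population with $b=k$. Since $W_1=\Delta_1M_1$, it bounds $\mathrm E\Phi_{p,1}$.

By (12) and (14), $\sup_\ell\mathrm E\hat W_\ell\le K$, and $\sup_\ell\mathrm ET_\ell$ is bounded in terms of $k$ and the settings. By Markov's inequality, with probability at least $0.9$ both $\sum_{j\le\ell}\hat W_j\le20K\ell$ and $n_\ell\le\Gamma\ell$. On this event (8) and Jensen's inequality give
$$e_\ell\le\frac{20K\ell}{c}\Big(1+\frac c{40K}\Big)^{-(\ell-1)}e_0 .$$
Reducing $\gamma$ by a polynomial factor gives the stated bound. ■

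### 5.4 Proof of Proposition 2

The proof passes to a normalized Markov chain, as in Auger and Hansen (2016). The algorithm commutes with affine maps, so assume $x^*=0$, $H=-I$ and $\kappa^{-1}I\le\nabla^2f\le\kappa I$.

Let $Z(r)$ have vertices $\pm(\kappa r)^{-1/2}$ times the coordinate vectors. For $z\in Z(r)$ we have $rf(z)\le1$. The second difference in (2), taken about $z$, is at most $r\kappa u^2|y-z|^2\le4\kappa^2u^2(rf(y)+1)$. So the arguments of Sections 5.2 and 5.3 apply with $\Lambda=4\kappa^2$. Moreover
$$r_\ell|y_i^{(\ell)}|^2\le2\kappa W_\ell,\qquad\operatorname{tr}\,(r_\ell V_\ell)^{-1}\le k\kappa a_\ell^2. \tag{15}$$

Let $S_\ell=(\sqrt{r_\ell}\,y_i^{(\ell)})_{i\le N}$, which lies in the open set of configurations with nonsingular variance matrix. By (13) and (15), the occupation measures of $S_\ell$ are almost surely tight in that set.

Let $\rho_{\ell+1}=\Delta_{\ell+1}/r_\ell$. In the notation of (10), $\tilde a^2\ge1/(\kappa r\lambda_{\max}(V'))$ and $\lambda_{\max}(V')\le2\kappa M'$. Hence $\rho'\le2\kappa^2\tilde a^2\Delta'M'$. By (10) and Hölder's inequality, $\mathrm E[(\rho')^2\mid\mathcal F_\ell]$ is at most a constant times $a^6$. So the time averages of $\rho_\ell$ are almost surely bounded, as are those of $W_\ell^2$.

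Given $S_\ell=S$ and $r_\ell=r$, the pair $(S_{\ell+1},\rho_{\ell+1})$ has a law $P_r(S,\cdot)$. It is obtained by running M, C and S phases on the function $rf(x/\sqrt r)$ and rescaling. Let $P_\infty$ be the corresponding kernel for $|x|^2/2$.

If $r_n\to\infty$ and $S_n\to S$, then $P_{r_n}(S_n,\cdot)\to P_\infty(S,\cdot)$ weakly. Indeed, the densities of the accepted paths converge pointwise, and hence in $L^1$. For almost every outcome of the M phase the ratio $\rho$ and the weights converge. The resampling probabilities are continuous in the weights, except for residual resampling when some $Nw_i$ is an integer. That restricts the vector of objective values to a set of dimension $N-1$, and so has probability zero.

The same argument shows that $P_\infty$ is weakly continuous. Thus $P_rg\to P_\infty g$ uniformly on compact sets, for each bounded continuous $g$.

By the martingale strong law, the time average of $g(S_{\ell+1},\rho_{\ell+1})-P_{r_\ell}g(S_\ell)$ tends to zero. Applying this to a countable convergence-determining family shows that every limit point of the occupation measures of $S_\ell$ is invariant for the $S$-marginal of $P_\infty$.

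The M phase has an everywhere positive density, so the laws $P_\infty(S,\cdot)$ are mutually absolutely continuous. Distinct ergodic invariant laws would be mutually singular, so the invariant law $\pi$ is unique. Hence the occupation measures of $(S_\ell,\rho_\ell)$ converge to $\pi P_\infty$, which does not depend on $h$.

The bounded time averages of $\rho_\ell$ and $W_\ell^2$ give uniform integrability of $\log(1+\rho_\ell)$ and $r_\ell V_\ell$. The average of the first converges to a constant $\gamma^*$, which is positive by Proposition 1. The average of the second converges to $c^*I$, because uniqueness makes $\pi$ invariant under orthogonal maps. Finally $c/\rho_{\ell+1}\le\hat W_\ell$, and both $\rho_\ell$ and $\hat W_\ell$ are $O(\ell)$. Hence $\ell^{-1}\log e_\ell\to-\gamma^*$. ■

### 5.5 Proof of Proposition 3

The argument hides a direction from the algorithm, as in the lower bounds of Nemirovski and Yudin (1983). Assume $n$ is large and put $\delta=n^{-13}$. Let $(u,w)$ be coordinates in a uniformly rotated frame, and let $w^*$ be independent and uniform on $[-1,1]$. On $X$ define
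$$f=\max(|u|,\delta|w-w^*|),\qquad f_0=\max(|u|,3\delta).$$
Then $0\le f_0-f\le3\delta$, with $f=f_0$ where $|u|\ge3\delta$. We couple the true run on $-f$ to a reference run on $-f_0$ that is independent of $w^*$.

There are at most $n$ Metropolis steps and at most $n$ resampling draws. The runs share their initial particles, their increments $v_j$, and standard exponential variables $E_j$. Step $j$ is accepted when the power times the increase in error is at most $E_j$. Resampling draws are coupled maximally.

The increments are independent of the frame. So, except with probability $O(1/n)$, for all $j$ we have $E_j\le n$, and the $u$-coordinate of $v_j$ has absolute value at least $|v_j|/n^2$.

The first stage consists of the operations after which the power is at most $1/(\delta n^2)$. Each step or draw in this stage disagrees between the runs with probability at most $3/n^2$. The runs therefore agree throughout it, except with probability $6/n$.

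In the second stage, each Metropolis step raises the error by at most $\delta n^3$. *Mark* a particle when it occupies a point with $|u|<3\delta$ at the start of this stage or later, and let copies inherit the mark. In both runs, marked particles have error at most $d=2\delta n^4$.

An unmarked particle moves identically in both runs, since a feasible proposal with $|u|<3\delta$ is accepted in both. Resampling falls into three cases.

1. If no particle is marked, the weights are identical.
2. If the power increment is at most $1/(dn^2)$, each draw disagrees with probability at most $2/n^2$.
3. Otherwise some particle is marked and the increment exceeds $1/(dn^2)$. Except with probability $n^2e^{-n}$, every particle selected in the true run then has error at most $d+dn^3$. All later errors in that run are at most $4\delta n^7$.

End the coupling at the first occurrence of case 3. Except with probability $O(1/n)$, each lineage of the true run now follows positions of the reference run until it is marked or the coupling ends. From then on it satisfies $|u|\le4\delta n^7$. Each later accepted step has length at most $8\delta n^9$, so the lineage travels a further distance of at most $8n^{-3}$.

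Consequently every point evaluated lies within $8n^{-3}$ of a reference position, or of a reference position plus some $v_j$. These are at most $n(n+1)$ points, all independent of $w^*$. Except with probability $18/n$, none has its $w$-coordinate within $9n^{-3}$ of $w^*$. Every point evaluated then has error at least $\delta n^{-3}=n^{-16}$.

The total exceptional probability is $O(1/n)$ on average over the frame and $w^*$. It is therefore $O(1/n)$ for some choice of them. ■

### 5.6 Proof of Proposition 4

Use the normalization of Section 5.4. Fix a first pass along which $G_\ell=a_\ell+W_\ell+\hat W_\ell+T_\ell$ satisfies $\limsup L^{-1}\sum_{\ell\le L}G_\ell<G<\infty$. Almost every first pass has this property.

The partial sums of $G_j-G$ tend to $-\infty$, so infinitely often a partial sum is at least as large as all later ones. Hence for infinitely many $\ell$,
$$\sum_{j=\ell}^{\ell+n-1}G_j\le Gn\qquad\text{for all }n\ge1 .$$

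Fix such an $\ell$. By (8) and Jensen's inequality, $r_{\ell+n}\ge r_\ell(1+c/G)^n$. Also $T_{\ell+n}$ and $W_{\ell+n}$ are at most $G(n+1)$. By (15), the expected total length of all second-pass proposal increments after cycle $\ell$ is at most
$$\sum_{n\ge1}T_{\ell+n}\,(s\operatorname{tr}V_{\ell+n})^{1/2}\le\tfrac12Dr_\ell^{-1/2},$$
where $D$ does not depend on $\ell$. These increments are independent of the earlier history. So with conditional probability at least $1/2$, no lineage travels farther than $Dr_\ell^{-1/2}$ after cycle $\ell$.

By (15), the eigenvalues of $r_\ell V_\ell$ lie in a compact subset of $(0,\infty)$ that does not depend on $\ell$. Consider a particle's last step in cycle $\ell$. From any starting point it ends outside the ball of radius $2Dr_\ell^{-1/2}$ about $x^*$, with probability at least some $\theta>0$ independent of $\ell$. From a distant point, a short increment suffices. From any other point, a proposal at distance between $2Dr_\ell^{-1/2}$ and $3Dr_\ell^{-1/2}$ from $x^*$ is made and accepted with probability bounded below.

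Thus, given the second pass through cycle $\ell-1$, with probability at least $\theta^N/2$ all particles stay at least $Dr_\ell^{-1/2}$ from $x^*$ forever after cycle $\ell$. This holds for infinitely many $\ell$. Lévy's zero–one law gives the result. ■
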